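# Overdispersed Pólya urn model with any vocabulary size: global convergence and asymptotic normality for comparable document lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in the Pólya urn model with $M$ documents, $K$ words and precision $\alpha$. All parameters may vary with $M$, with no upper bound on $K$ and no lower bound on the word probabilities. Up to factors $M^{o(1)}$, we assume that $\alpha$ is bounded below, that a positive fraction of the documents are as long as both $\alpha$ and the longest document, and that a positive share of the probability lies on non-dominant words of bounded Dirichlet weight. Document lengths are at most $\exp(M^{o(1)})$.

Under these conditions, with probability tending to one, the likelihood has a single stationary point, which is its global maximizer. The minorization-maximization algorithm of Zhang, Wu and Zhou converges to it from every initial value, with an iteration bound independent of $K$. The estimate of $\alpha$ is consistent. It is asymptotically normal about the true value if $\alpha\le M^{1-\delta}$, but not if $\alpha\ge M^{1+\delta}$. When the factors above are bounded and the lengths are of order $\alpha$, the exact condition is $\alpha=o(M)$. An explicit bias correction restores normality for $\alpha\le M^{2-\delta}$.

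**Keywords and phrases:** Pólya urn model, Minorization-maximization, Incidental parameters, Asymptotic normality, Large vocabulary.

## 1. INTRODUCTION

The Pólya urn, or Dirichlet-multinomial, model describes counts in which each occurrence of a category makes the next one more likely. It is a standard model for the repetition of words within a document [8]. Its parameters are a probability vector $\boldsymbol p$ on $K$ words and a precision $\alpha$, which are estimated from $M$ documents. In text data $K$ often exceeds $M$, and many words occur once or never.

Zhang, Wu and Zhou [17] state two theorems on the maximum likelihood estimate (MLE). Their Theorem 3.1, based on Vaida [14], says that their N-MM algorithm converges to some stationary point. It gives no rate. Their Theorem 3.2 says that, for fixed $K$, $\boldsymbol p$ and $\alpha$, a root of the likelihood equations is asymptotically normal, provided that it is consistent.

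The N-MM update is the fixed-point iteration of Minka [9]. Fast implementations and alternatives are given in [13, 15, 18]. The log-likelihood is not concave, so its increase along the iterations does not identify the limit. Levin and Reeds [6] proved unimodality in $\alpha$ for one count vector with $\boldsymbol p$ known and uniform. The uniqueness argument in [17, Lemma 3.1] assigns the same Lagrange multiplier to two hypothetical solutions, and we do not rely on it.

General theorems for a growing number of parameters [2, 3, 5] limit the dimension. In our notation, Fan and Peng [2] require $K^5/M\to0$, and the conditions of Gauss and Nagler [3] typically require $K^2/M\to0$. Closer to our problem is the theory of incidental parameters [4, 7, 10]. With $K$ nuisance parameters and $M$ observations on each, it finds a bias that matters once $K$ is of order $M$, and it supplies corrections. These expansions require each nuisance parameter to be estimated regularly. That fails for rare words, whose estimates usually lie on the boundary. Nguyen [11] obtains posterior concentration rates for the base measure in a related hierarchical model. We know of no limit distribution for the Pólya urn MLE with unrestricted $K$.

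We strengthen both theorems of [17] under conditions (C1)–(C3) of Section 3. These ask for non-negligible overdispersion and for document lengths that are comparable and at most $\exp(M^{o(1)})$. They put no upper bound on $K$.

- Theorem 3.1 shows that, with probability tending to one, N-MM converges from every start to the global MLE, and it bounds the number of iterations.
- Theorem 3.2 proves consistency and locates the threshold for asymptotic normality. The quantity to compare with $M$ is $\alpha$, not $K$.
- Theorem 3.3 corrects the bias and gives valid confidence intervals for $\alpha\le M^{2-\delta}$.

Section 2 derives three properties of the model. Section 3 states the theorems, Section 4 applies them to text models, and Section 5 discusses their scope. The theorems are proved in Appendix A.

## 2. THE PÓLYA URN MODEL

Let $K\ge2$, $\alpha>0$, $p_k>0$, $\sum_kp_k=1$ and $a_k=\alpha p_k$. Let $Y_k(m)$ count word $k$ among the first $m$ words of a document. The next word is $k$ with conditional probability

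$$\frac{a_k+Y_k(m)}{\alpha+m}.\tag{1}$$

With $x^{[n]}=x(x+1)\cdots(x+n-1)$, the count vector of a document of length $n$ has distribution

$$\Pr(\boldsymbol Y(n)=\boldsymbol y)=\binom{n}{y_1,\dots,y_K}\frac{\prod_ka_k^{[y_k]}}{\alpha^{[n]}}.\tag{2}$$

The variable $Y_k(m)$ is beta-binomial, with mean $mp_k$ and variance $mp_k(1-p_k)(\alpha+m)/(\alpha+1)$. Its third central moment is the variance times $(1-2p_k)(\alpha+2m)/(\alpha+2)$.

Write $|\boldsymbol u|=\sum_ku_k$ and

$$\tau(u,y)=\sum_{j=0}^{y-1}\frac{u}{u+j},\qquad h(x,n)=\sum_{j=0}^{n-1}\frac1{x+j}.$$

The term $j=0$ of $\tau$ is 1 also at $u=0$. Primes on $\tau$ denote derivatives in $u$.

**Lemma 2.1.** *For all real $z_1,\dots,z_K$,*

$$E\exp\Big\{\sum_kz_k\tau(a_k,Y_k(n))\Big\}\le\exp\Big\{h(\alpha,n)\sum_ka_k(e^{z_k}-1)\Big\}.$$

*Proof.* Put $w_k=a_ke^{z_k}$. Convexity gives $\exp\{z_ka_k/(a_k+j)\}\le(w_k+j)/(a_k+j)$. By (2), the left side is therefore at most

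$$E\prod_k\frac{w_k^{[Y_k(n)]}}{a_k^{[Y_k(n)]}}=\frac{|\boldsymbol w|^{[n]}}{\alpha^{[n]}}\le\exp\{(|\boldsymbol w|-\alpha)h(\alpha,n)\}.\qquad\square$$

The next proof uses the polynomial method for maximal correlation; see [12]. It also uses Witsenhausen's theorem [16]: for independent pairs $(U_i,V_i)$, the maximal correlation of the vectors $(U_i)_i$ and $(V_i)_i$ is the largest maximal correlation of a single pair.

**Lemma 2.2.** *Let $Y_{ik}$ be the counts in $M$ independent documents, and let $G_k$ be a function of $(Y_{1k},\dots,Y_{Mk})$. Then*

$$\operatorname{Var}\Big(\sum_kG_k\Big)\le\Big(1+\frac1{1-\max_kp_k}\Big)\sum_k\operatorname{Var}G_k.$$

*Proof.* Consider one document of length $n$, and $k\ne l$. Given $Y_k$, the $m$th factorial moment of $Y_l$ is

$$(n-Y_k)\cdots(n-Y_k-m+1)\,a_l^{[m]}/(\alpha-a_k)^{[m]}.$$

Hence the self-adjoint operator $g\mapsto E[E\{g(Y_k)\mid Y_l\}\mid Y_k]$ is triangular on polynomials, with eigenvalues

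$$\frac{a_k^{[m]}a_l^{[m]}}{(\alpha-a_k)^{[m]}(\alpha-a_l)^{[m]}},\qquad 0\le m\le n.$$

These are nonincreasing in $m$. The maximal correlation of $Y_k$ and $Y_l$ is thus $o_ko_l$, where $o_k^2=p_k/(1-p_k)$. Witsenhausen's theorem bounds the correlation of $G_k$ and $G_l$ by the same number. The Cauchy–Schwarz inequality now gives the claim with the factor $1+\sum_ko_k^2$, which is at most the stated factor. $\square$

**Lemma 2.3.** *For $x>0$ put $J_{km}(x)=E\{x+Y_k(m)/p_k\}^{-1}-(x+m)^{-1}$. Then*

$$\frac{E\tau(xp_k,Y_k(n))}{xp_k}-h(x,n)=(\alpha-x)\sum_{m<n}\frac{J_{km}(x)}{\alpha+m},\tag{3}$$

$$\frac{J_{km}(x)}{\alpha+m}\ge\frac{1-p_k}{3(1+a_k)}\cdot\frac{m}{(x+m)^2\{\max(x,\alpha)+m\}}.\tag{4}$$

*Proof.* Let $Z=Y_k(m)/p_k$. By (1), draw $m+1$ adds $(\alpha+m)^{-1}E\{(\alpha+Z)/(x+Z)\}$ to the first term of (3). Subtracting $1/(x+m)$ and summing proves (3).

For (4) let $m\ge1$ and $\rho=(\alpha+m)/\{p_k(\alpha+1)\}$. Then $EZ=m$, $\operatorname{Var}Z=m(1-p_k)\rho$ and $E(Z-m)^3\le2\rho\operatorname{Var}Z$. By Cauchy–Schwarz,

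$$(x+m)^2J_{km}(x)=E\frac{(Z-m)^2}{x+Z}\ge\frac{(\operatorname{Var}Z)^2}{E\{(Z-m)^2(x+Z)\}}\ge\frac{m(1-p_k)\rho}{x+m+2\rho}.$$

Finally use $2+p_k(\alpha+1)\le3(1+a_k)$. $\square$

## 3. PARAMETER ESTIMATION

We observe $M$ independent documents with lengths $n_i\ge1$ and counts $Y_{ik}$. Let $n_*=\max_in_i$ and $N=\sum_in_i$. Limits are taken as $M\to\infty$, and $K$, $\alpha$, $\boldsymbol p$ and the lengths may depend on $M$. We assume that, for some $\kappa=\kappa_M\ge2$:

**(C1)** $\alpha\ge1/\kappa$ and $\sum_kp_k(1-p_k)/(1+\alpha p_k)\ge1/\kappa$.

**(C2)** At least $M/\kappa$ documents have $n_i\ge1+\max(\alpha,n_*)/\kappa$.

**(C3)** $L:=\kappa+\log(Mn_*)=M^{o(1)}$.

Condition (C1) holds for every fixed parameter, and all three hold if in addition the lengths are bounded and at least 2. We call the design *proportional* if $\kappa$ and $n_*/\alpha$ stay bounded. The letter $C$ denotes absolute constants.

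### 3.1 The maximum likelihood estimates

As in [13, 15, 18], let $s_{kj}=\#\{i:Y_{ik}>j\}$ and $r_j=\#\{i:n_i>j\}$ for $0\le j<n_*$. Up to a constant, the log-likelihood at a candidate $\boldsymbol u\in[0,\infty)^K\setminus\{0\}$ for $\boldsymbol a$ is

$$\ell(\boldsymbol u)=\sum_{k,j}s_{kj}\log(u_k+j)-\sum_jr_j\log(|\boldsymbol u|+j),$$

with $0\log0=0$. A *stationary point* has $u_k=0$ for unobserved words and $\partial\ell/\partial u_k=0$ for observed words. Put

$$T_k(u)=\sum_i\tau(u,Y_{ik}),\quad D(x)=\sum_j\frac{r_j}{x+j},\quad S(x)=-D'(x),\quad H=4(1+\log n_*).$$

The stationarity equations are then $T_k(u_k)=D(|\boldsymbol u|)u_k$ for all $k$.

**Lemma 3.1.** *Let $s_0\ge\dots\ge s_{n_*-1}\ge0$, $s_0>0$ and $T(u)=s_0+\sum_{j\ge1}s_ju/(u+j)$.*

*(a) $T$ is nondecreasing and concave, with $T'\le Hs_0$, $|T''|\le4s_0/(1+u)$, $u|T''|\le2T'$ and $uT'\le(1-1/H)T$.*

*(b) For $\lambda>0$, the equation $T(u)=\lambda u$ has a unique root $u(\lambda)$. At this root, $\lambda-T'\ge\lambda/H$ and $1\le-d\log u/d\log\lambda\le H$.*

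*(c) The function $\lambda\mapsto\sum_js_j/\lambda-u(\lambda)$ is nonincreasing.*

*Proof.* All but the last bound in (a) follow by differentiation. For the last, $T$ is a nonnegative combination of the functions $\tau(\cdot,y)$ with $y\le n_*$. With $e_j=u/(u+j)$ we have $\tau=\sum_{j<y}e_j$ and $\tau-u\tau'=\sum_{j<y}e_j^2$. Let $u>0$. If $y\le\lceil u\rceil$, every $e_j$ is at least $1/2$. Otherwise $\sum e_j^2\ge\lceil u\rceil/4$, while $e_j\le\lceil u\rceil/(1+j)$. In both cases $\sum e_j\le H\sum e_j^2$.

The function $T(u)/u=\sum_js_j/(u+j)$ decreases from $\infty$ to 0, and $-d\log u/d\log\lambda=\lambda/(\lambda-T')$. This proves (b). The derivative in (c) is $-\sum_js_j/\lambda^2+1/\sum_js_j(u+j)^{-2}$, which is nonpositive by Cauchy–Schwarz. $\square$

Let $u_k(\lambda)$ be the root for $T_k$, with $u_k\equiv0$ for an unobserved word. Define

$$f_k(x)=u_k(D(x)),\qquad\Psi(x)=|\boldsymbol f(x)|-x.$$

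The stationary points are exactly the vectors $\boldsymbol f(x)$ with $\Psi(x)=0$. Lemma 3.1 also applies to $xD(x)$. For observed words it gives

$$\frac1H\le\frac{xS(x)}{D(x)}\le1,\qquad\frac1H\le\frac{xf_k'(x)}{f_k(x)}\le H,\qquad|f_k''(x)|\le\frac{5H^3f_k(x)}{x^2}.\tag{5}$$

The last bound uses $D''\le2D/x^2$ and

$$|u_k''|=\Big|\frac{2u_k}{(\lambda-T_k')^2}+\frac{u_k^2T_k''}{(\lambda-T_k')^3}\Big|\le\frac{4H^3u_k}{\lambda^2}.$$

A bar marks the same objects built from $\bar s_{kj}=Es_{kj}$ in place of $s_{kj}$.

**Lemma 3.2.** *(a) For all data and $x\ge z>0$, $\Psi(x)\le\Psi(z)+n_*^2/z$.*

*(b) We have $\bar f_k(\alpha)=a_k$. Under (C1), for $x\ne\alpha$,*

$$\frac{\bar\Psi(x)}{\alpha-x}\ge\frac{x}{3\kappa D(x)}\sum_m\frac{r_m\,m}{(x+m)^2\{\max(x,\alpha)+m\}}.\tag{6}$$

*Proof.* (a) Put $B(x)=N/D(x)-x$. By Lemma 3.1(c), $B-\Psi$ is nondecreasing. Let $X$ take the value $j$ with probability $r_j/N$. Then

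$$B(x)=\frac1{E(x+X)^{-1}}-x=\frac{E\{X/(x+X)\}}{E(x+X)^{-1}}.$$

The first form gives $B(x)\le EX$ by Jensen's inequality. The second gives $B(z)\ge EX-n_*^2/z$.

(b) Let $\lambda=D(x)$ and $\mu=\bar T_k(xp_k)/(xp_k)$, so that $xp_k=\bar u_k(\mu)$. By (3),

$$\mu-\lambda=(\alpha-x)\sum_m\frac{r_mJ_{km}(x)}{\alpha+m}.\tag{7}$$

Taking $x=\alpha$ gives the first claim. By Lemma 3.1(b), $\bar f_k(x)/(xp_k)$ is at least $\mu/\lambda$ when $x<\alpha$ and at most $\mu/\lambda$ when $x>\alpha$. Insert (4), sum over $k$ and use (C1). $\square$

### 3.2 Convergence of the computation algorithm

Multiplying the updates (14) and (15) of [17] puts N-MM in Minka's form:

$$\boldsymbol u^{(t+1)}=F(\boldsymbol u^{(t)}),\qquad F_k(\boldsymbol u)=\frac{T_k(u_k)}{D(|\boldsymbol u|)},\qquad\boldsymbol u^{(t)}=\alpha^{(t)}\boldsymbol p^{(t)}.$$

Inequalities between vectors are understood coordinatewise.

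**Theorem 3.1.** *Under (C1)–(C3), the following hold with probability tending to one.*

*(a) There is exactly one stationary point $\hat{\boldsymbol a}=\hat\alpha\hat{\boldsymbol p}$, and it is the unique global maximizer of $\ell$.*

*(b) Simultaneously for all initial values and all $\epsilon\in(0,1)$, we have $e^{-\epsilon}\hat{\boldsymbol a}\le\boldsymbol u^{(t)}\le e^{\epsilon}\hat{\boldsymbol a}$ whenever*

$$t\ge L^C\Big\{1+\frac{\alpha^{(0)}}{n_*}+\log^+\frac1{\alpha^{(0)}}+\log\frac1\epsilon\Big\}.$$

The proof is in Appendix A.2. An iteration on the observed words costs $O(N)$ arithmetic operations. From $\alpha^{(0)}=1$, the total cost is therefore $O(NL^C\log(e/\epsilon))$.

### 3.3 Asymptotic normality of the MLE

Put $\lambda_0=D(\alpha)$, $S_0=S(\alpha)$ and

$$v_k=\lambda_0-\bar T_k'(a_k),\qquad V=\sum_k\frac{a_k}{v_k},\qquad\gamma=1-S_0V.$$

By (6), $\gamma=-\bar\Psi'(\alpha)>0$. The Fisher information of the whole sample for $\boldsymbol a$ is

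$$I=\operatorname{diag}(v_k/a_k)-S_0\mathbf 1\mathbf 1^\top.$$

The bias is described by a second-order term of the type used in [1, 4]. Define

$$Q_k(u,x,v)=\frac1{v^2}\Big[\sum_i\{\tau(u,Y_{ik})-uh(x,n_i)\}\tau'(u,Y_{ik})+\frac u2\Big(1-\frac{uS(x)}v\Big)T_k''(u)\Big]$$

and $b_k=EQ_k(a_k,\alpha,v_k)$. For $\boldsymbol c\in[-1,1]^K$ let

$$\tilde c_k=c_k+\frac{S_0}\gamma\sum_l\frac{c_la_l}{v_l},\qquad\beta_c=\sum_k\tilde c_kb_k,$$

$$\sigma_c^2=\boldsymbol c^\top I^{-1}\boldsymbol c=\sum_k\frac{c_k^2a_k}{v_k}+\frac{S_0}\gamma\Big(\sum_k\frac{c_ka_k}{v_k}\Big)^2.$$

The choice $\boldsymbol c=\mathbf 1$ corresponds to $\alpha$. For it we write $\sigma^2=V/\gamma$ and $\beta=\sum_kb_k/\gamma$.

**Theorem 3.2.** *Assume (C1)–(C3) and fix $\delta>0$. Let $\boldsymbol c\in[-1,1]^K$ be nonrandom, with $\sum_kp_kc_k^2\ge1/\kappa$. Then $\hat\alpha/\alpha\to1$ in probability, and*

$$\boldsymbol c^\top(\hat{\boldsymbol a}-\boldsymbol a)=\sigma_cZ_M+\beta_c+O_P\Big(L^C\Big\{\frac{\sqrt\alpha}M+\frac\alpha{M^{3/2}}\Big\}\Big),\qquad Z_M\xrightarrow{d}N(0,1).\tag{8}$$

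*Moreover:*

*(a) If $\alpha\le M^{1-\delta}$, then $\boldsymbol c^\top(\hat{\boldsymbol a}-\boldsymbol a)/\sigma_c\xrightarrow{d}N(0,1)$. For proportional designs, $\alpha=o(M)$ suffices.*

*(b) If $\alpha\ge M^{1+\delta}$, then $(\hat\alpha-\alpha)/\sigma\to+\infty$ in probability.*

*(c) For proportional designs, $(\hat\alpha-\alpha)/\sigma\xrightarrow{d}N(0,1)$ if and only if $\alpha=o(M)$.*

The theorem also covers linear functionals of $\boldsymbol p$, through the identity

$$\boldsymbol c^\top(\hat{\boldsymbol p}-\boldsymbol p)=\{\boldsymbol c-(\boldsymbol c^\top\boldsymbol p)\mathbf 1\}^\top(\hat{\boldsymbol a}-\boldsymbol a)/\hat\alpha.$$

For a fixed parameter, take $\kappa\ge1/\min_kp_k$. Since $\boldsymbol c$ may depend on $M$, the Cramér–Wold device gives $I^{1/2}(\hat{\boldsymbol a}-\boldsymbol a)\xrightarrow{d}N(0,\mathrm{Id})$. Under (C2) and (C3), the delta method then yields the normal limit of [17] with no consistency assumption.

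To remove the bias, set $\hat v_k=D(\hat\alpha)-T_k'(\hat a_k)$, $\hat V=\sum_k\hat a_k/\hat v_k$, $\hat\gamma=1-S(\hat\alpha)\hat V$ and

$$\hat\sigma^2=\hat V/\hat\gamma,\qquad\hat\beta=\hat\gamma^{-1}\sum_kQ_k(\hat a_k,\hat\alpha,\hat v_k).$$

Only observed words contribute to these sums.

**Theorem 3.3.** *Assume (C1)–(C3) and $\alpha\le M^{2-\delta}$ for a fixed $\delta>0$. Then $\hat\sigma/\sigma\to1$ in probability and*

$$(\hat\alpha-\hat\beta-\alpha)/\hat\sigma\xrightarrow{d}N(0,1).$$

The corrected estimate thus has the asymptotic variance given by the inverse Fisher information. The two theorems are proved in Appendices A.3 and A.4.

## 4. AN APPLICATION TO TEXT MODELS

### 4.1 A Zipf vocabulary

Let $p_k\propto1/k$, $\alpha\ge1$, $\log\alpha\le M^{o(1)}$ and $K\ge(\alpha+2)^2$. Suppose that $\max(2,\alpha/\rho)\le n_i\le\rho\alpha$ for a constant $\rho$.

The words with $k\ge\lceil\alpha\rceil+1$ have $a_k\le1$ and $p_k\le1/2$. Their total probability is at least $\frac12\log K/(1+\log K)\ge1/4$. So (C1)–(C3) hold with $\kappa=\max(16,2\rho^2)$, and the design is proportional.

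However large the vocabulary is, the usual normal limit for $\hat\alpha$ therefore holds exactly when the document length is $o(M)$. The corrected estimate allows lengths up to $M^{2-\delta}$.

### 4.2 One dominant document

Some balance among the lengths is necessary for Theorem 3.1. Fix $K=2$ and $\boldsymbol a$, and take $n_1=M^3$ and $n_2=\dots=n_M=2$. Put $N_k=\sum_iY_{ik}$. The quantity $N_k/\lambda-u_k(\lambda)$ is the mean of $j$ under weights $s_{kj}/(u_k+j)$. Hence

$$\lim_{x\to\infty}\Psi(x)=\frac{\sum_in_i(n_i-1)}{2N}-\sum_{k=1}^2\frac{\sum_iY_{ik}(Y_{ik}-1)}{2N_k}.$$

Here $N_k-Y_{1k}\le2M$, and $Y_{1k}/M^3$ has a beta limit law. The $k$th subtracted term is thus $(2Y_{1k}-N_k-1)/2+o_P(1)$. The first term is $(2n_1-N-1)/2+o(1)$. The limit therefore equals $1/2+o_P(1)$.

With probability tending to one, $\Psi$ is then positive on some half-line $[x,\infty)$. As $F$ preserves order, the iterates started at $\boldsymbol f(x)$ increase. No stationary point lies above them, so $\alpha^{(t)}\to\infty$. In particular, Theorem 3.1 of [17] needs additional hypotheses even when the model is correct.

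## 5. DISCUSSION

Under (C1)–(C3), the vocabulary size affects neither our iteration bound nor the threshold for asymptotic normality. Up to powers of $L$, word $k$ contributes at most $a_k/M$ to the bias. For large $\alpha$ these contributions add up to order $\alpha/M$, while the standard error has order $\sqrt{\alpha/M}$.

Comparability of the lengths is used only in the global argument. Suppose that $\max(\alpha,n_*)$ is replaced by $\alpha$ in (C2). Appendix A.1 still gives, with probability tending to one, a unique stationary point with $|\hat\alpha/\alpha-1|\le M^{-1/5}$. The proofs of Theorems 3.2 and 3.3 apply to that point unchanged.

We do not treat the nearly multinomial case, in which $\alpha/n_*$ grows like a power of $M$. Nor do we treat fixed $K$ with $\alpha$ growing like a power of $M$, where (C1) fails. We do not claim that the range in Theorem 3.3 is optimal.

## APPENDIX A

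We write $X\lesssim Y$ if $X\le L^CY$ for all large $M$, and $\tilde O(Y)$ for a quantity whose absolute value is $\lesssim Y$. We write $\tilde O_P(Y)$ if this bound holds with probability tending to one. All bounds are uniform in $k$. Since $L\to\infty$, Markov's inequality turns a moment bound into an $\tilde O_P$ bound.

By (C1), $1/\kappa\le1-\sum_kp_k^2\le2(1-\max_kp_k)$. The factor in Lemma 2.2 is therefore at most $1+2\kappa$.

### A.1 Local estimates

In this subsection (C2) is used only through $r_m\ge M/\kappa$ for $m\le y:=\lceil\alpha/\kappa\rceil$. Since $\alpha/\kappa\le y\le2\kappa\alpha$, the terms with $y/2\le m\le y$ give

$$\sum_m\frac{r_m\,m}{(\alpha+m)^q}\ge\kappa^{-C}M\alpha^{2-q},\qquad q=3,4.\tag{9}$$

Define

$$\xi_k=T_k(a_k)-\lambda_0a_k,\qquad\eta_k=T_k'(a_k)-\bar T_k'(a_k),\qquad\chi_k=-\tfrac12\bar T_k''(a_k).$$

The score at $\boldsymbol a$ is $(\xi_k/a_k)_k$, so $E\xi_k=0$ and $\operatorname{Var}\xi_k=a_kv_k-a_k^2S_0$. Consequently

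$$b_k=Eq_k,\qquad q_k=\frac{\xi_k\eta_k}{v_k^2}-\frac{\chi_k\xi_k^2}{v_k^3}.$$

Let $\Lambda=\kappa+h(\alpha,n_*)$. Since $h(\alpha,n_*)\le\min(\kappa+H,n_*/\alpha)$, we have $\Lambda\lesssim1$, and $\Lambda$ is bounded for proportional designs.

**Lemma A.1.** *We have*

$$\frac M{2\kappa^2}\le\alpha S_0\le v_k\le\lambda_0\le\Lambda M,\qquad\Lambda^{-C}\le\gamma\le1,$$

$$|b_k|\le\frac{\Lambda^Ca_k}M,\qquad\sum_kb_k\ge\frac{\Lambda^{-C}\alpha-\Lambda^C}M.$$

*Proof.* Comparison with an integral gives $\alpha S_0\ge(M/\kappa)y/(\alpha+y)\ge M/(2\kappa^2)$. Differentiating (7) at $x=\alpha$ gives $v_k/\alpha\ge S_0$. The upper bounds on $v_k$, $\lambda_0$ and $\gamma$ are immediate. The lower bound on $\gamma$ follows from (9) on letting $x\to\alpha$ in (6).

For the bias, fix $k$ and omit it. In a single document put

$$\tau_m=\tau(a,Y(m)),\qquad e_m=\frac a{a+Y(m)},\qquad g_m=\frac a{\alpha+m}\le p.$$

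Draw $m+1$ is the given word with conditional probability $g_m/e_m$. In that case $\tau$, $a\tau'$ and $-a^2\tau''/2$ increase by $e_m$, $e_m(1-e_m)$ and $e_m^2(1-e_m)$, respectively. In particular, $\tau_m-\sum_{j<m}g_j$ is a martingale. Summing the expected increments of its product with $a\tau'$, and then summing over documents, gives the first of the following identities. The second follows from the increments of $\tau''$.

$$E\xi\eta=\sum_m\frac{r_m}{\alpha+m}\big[\operatorname{Cov}(\tau_m,1-e_m)+E\{(e_m-g_m)(1-e_m)\}\big],$$

$$a\chi=\sum_m\frac{r_m}{\alpha+m}E\{e_m(1-e_m)\}.$$

Since $0\le\operatorname{Var}\xi\le av$, we have $E\xi\eta-a\chi\le v^2b\le E\xi\eta$. Also $0\le1-e_m\le\min(1,\tau_m)$ and $E\tau_m\le\Lambda a$. Hence $v^2|b|\le3\Lambda a\lambda_0$, and

$$v^2b\ge\sum_m\frac{r_m}{\alpha+m}\operatorname{Cov}(\tau_m,1-e_m)-p\lambda_0.\tag{10}$$

Both $1-e_m$ and $\tau_m-(1+a)(1-e_m)$ are nondecreasing functions of $Y(m)$, so their covariance is nonnegative. Moreover, $\operatorname{Cov}(e_m,Y(m))=-a(\alpha+m)J_m(\alpha)$. For $m\ge1$, (4) therefore gives

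$$\operatorname{Cov}(\tau_m,1-e_m)\ge(1+a)\operatorname{Var}e_m\ge(1+a)\frac{\operatorname{Cov}(e_m,Y(m))^2}{\operatorname{Var}Y(m)}\ge\frac{p(1-p)}{1+a}\cdot\frac{\alpha^3m}{9(\alpha+m)^3}.$$

Insert this in (10), divide by $v^2$, sum over $k$, and apply (C1) and (9). $\square$

**Lemma A.2.** *Let $\nu_k=\{1+\sqrt{M\min(a_k,1)}\}/M$. On an event $\mathcal E$ of probability tending to one, $|s_{kj}-\bar s_{kj}|\lesssim M\nu_k$ for all $k$ and $j$.*

*Proof.* We have $\bar s_{k0}\le\min(M,\lambda_0a_k)\lesssim M\min(a_k,1)$ and $\sum_k\bar s_{k0}\le N$. At most $N^3$ words have $\bar s_{k0}\ge N^{-2}$. For these, Bernstein's inequality and a union bound over at most $N^4$ pairs $(k,j)$ give

$$|s_{kj}-\bar s_{kj}|\le20(1+\sqrt{\bar s_{k0}})\log N$$

with probability tending to one. The probability that any other word has $s_{k0}\ge2$ is at most the sum of $\bar s_{k0}^2$ over those words, which is at most $1/N$. $\square$

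Put $R=\sqrt\alpha/M+\alpha/M^{3/2}$ and $W=\{x:|x/\alpha-1|\le M^{-1/5}\}$. Note that $\sqrt M R\lesssim\alpha/\sqrt M$.

**Lemma A.3.** *On $\mathcal E$, $|f_k(\alpha)-a_k|\lesssim(1+a_k)/\sqrt M$ for all $k$. For nonrandom $\boldsymbol c\in[-1,1]^K$,*

$$\sum_kc_k\{f_k(\alpha)-a_k\}=\sum_kc_k\Big(\frac{\xi_k}{v_k}+b_k\Big)+\tilde O_P(R)=\tilde O_P(\sqrt MR),\tag{11}$$

*and, uniformly for $x\in W$,*

$$\sum_kc_kf_k'(x)=S_0\sum_k\frac{c_ka_k}{v_k}+\tilde O_P\big(M^{-1/2}+|x/\alpha-1|\big).\tag{12}$$

*Proof.* **One word.** Work on $\mathcal E$ and omit $k$. Put $u=f(\alpha)$ and $d=u-a$. Lemma A.2 gives $|\eta|\lesssim M\nu$ and $|\xi|\lesssim M(1+a)\nu$, where $\nu\le2/\sqrt M$. Whether or not the word is observed, the equation $T(u)=\lambda_0u$ reads

$$\xi=(v-\eta)d+\chi^*d^2,\qquad\chi^*=\sum_{j\ge1}\frac{s_j\,j}{(a+j)^2(u+j)}.\tag{13}$$

If $d\ge0$, then $\xi\ge vd/2$ for large $M$. If $d<0$, concavity and Lemma 3.1(b) give

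$$-\xi\ge\{\lambda_0-T'(u)\}|d|\ge\lambda_0|d|/H.$$

Thus $|d|\lesssim|\xi|/M\lesssim(1+a)\nu$, which proves the first assertion.

Both $\chi$ and $\chi^*$ lie in $[0,2M/(1+a)]$, so (13) yields $|d-\xi/v|\lesssim\nu|d|$. Furthermore,

$$|\chi^*-\chi|\le\sum_{j\ge1}\frac{|s_j-\bar s_j|}{(a+j)^2}+|d|\sum_{j\ge1}\frac M{(a+j)^3}\lesssim\frac{M\nu}{1+a}.$$

Using (13) again,

$$\Big|d-\frac\xi v-q\Big|=\frac1v\Big|\eta\Big(d-\frac\xi v\Big)-(\chi^*-\chi)d^2-\chi\Big(d^2-\frac{\xi^2}{v^2}\Big)\Big|\lesssim\frac{\nu^2|\xi|}M.$$

We have $E|\xi|\le\min(2\lambda_0a,\sqrt{av})$. Use the first bound when $Ma\le1$ and the second otherwise. In both cases $\nu^2E|\xi|/M\lesssim aM^{-3/2}$. The sum of these remainders over all words is therefore $\tilde O_P(\alpha M^{-3/2})$.

**The quadratic terms.** Put $\mu=\lambda_0a$. Lemma 2.1 and independence give $Ee^{zT(a)}\le\exp\{\mu(e^z-1)\}$. If $\mu\ge1$, take $z=\pm\mu^{-1/2}$ to get $E\xi^4\le C\mu^2$. If $\mu<1$, use $T^4\le24(e^T-1)$ to get $E\xi^4\le C\mu$.

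The variable $\eta$ is a centered sum of independent terms $\tau'(a,Y_i)\in[0,H\mathbf 1\{Y_i>0\}]$, so $E\eta^4\lesssim\bar s_0+\bar s_0^2$. It follows that

$$Eq^2\lesssim\frac{Ma+M^2a^2}{M^4}\quad(a\le1),\qquad Eq^2\lesssim\frac{a+1}{M^2}\quad(a>1).$$

In both cases $Eq^2\lesssim a/M^2$. Lemma 2.2 now gives $\sum_kc_k(q_k-b_k)=\tilde O_P(\sqrt\alpha/M)$, which proves the first equality in (11). The second follows from Lemma A.1 and $\operatorname{Var}(\sum_kc_k\xi_k/v_k)\le V\lesssim\alpha/M$.

**The derivative.** We have $f_k'(\alpha)=S_0f_k(\alpha)/\{\lambda_0-T_k'(f_k(\alpha))\}$. By the bounds on $\eta_k$, $d$ and $T_k''$, the denominator is $v_k\{1+\tilde O(M^{-1/2})\}$ on $\mathcal E$. Apply (11) with coefficients $c_k\alpha S_0/v_k\in[-1,1]$. Apply it also with coefficients 1, which gives $|\boldsymbol f(\alpha)|=\tilde O_P(\alpha)$. This proves (12) at $x=\alpha$. By (5), $\sup_W\sum_k|f_k''|=\tilde O_P(1/\alpha)$, which extends (12) to $W$. $\square$

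Take $\boldsymbol c=\mathbf 1$ in Lemma A.3. With probability tending to one, $\Psi'\le-\gamma/2$ on $W$, and $\Psi(\alpha)=\tilde O_P(\sqrt MR)$. Hence $\Psi$ has exactly one zero $\hat\alpha$ in $W$, and

$$\hat\alpha-\alpha=\tilde O_P(\sqrt MR)=\tilde O_P(\alpha/\sqrt M).\tag{14}$$

We put $\hat{\boldsymbol a}=\boldsymbol f(\hat\alpha)$.

### A.2 Proof of Theorem 3.1

**Step 1: the function $\bar\Psi$.** By (6), $\bar\Psi(x)$ has the sign of $\alpha-x$. We claim that

$$|\bar\Psi(x)|\gtrsim\min(x,n_*)\frac{|x-\alpha|}{\max(x,\alpha)}\qquad(x>0).\tag{15}$$

Let $m_0=\lceil\max(\alpha,n_*)/\kappa\rceil$ and $x_0=1/(4\kappa^3H)$. By (C2), $r_m\ge M/\kappa$ for $m\le m_0$, and $\alpha\le\kappa n_*$.

For $x\ge x_0$ put $y=\min(m_0,\lceil x\rceil)$, so that $\min(x,n_*)\lesssim y\lesssim x$. The terms with $y/2\le m\le y$ show that the sum in (6) is $\gtrsim My^2/\{x^2\max(x,\alpha)\}$. Also $xD(x)\le M\min(n_*,1+Hx)\lesssim My$. This gives (15).

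For $x<x_0$, note that the first two words of a document differ with probability $\alpha(1-\sum_kp_k^2)/(\alpha+1)\ge1/(2\kappa^2)$. Hence

$$A:=\sum_k\bar s_{k0}\ge M\Big(1+\frac1{2\kappa^3}\Big),\qquad xD(x)\le M\Big(1+\frac1{4\kappa^3}\Big).$$

Since $|\bar{\boldsymbol f}(x)|\ge A/D(x)$, we get $\bar\Psi(x)\gtrsim x$. This completes the proof of (15).

**Step 2: the function $\Psi$.** By (15), there is $\theta\in(0,1]$ with $\theta\gtrsim1$ such that $\bar\Psi(x)\le-4\theta n_*$ for all $x\ge2\kappa n_*$. Put $x_1=2\kappa n_*/\theta$. For $x\le x_1$,

$$\lambda:=D(x)\ge N/(x_1+n_*)\gtrsim M.$$

The following estimates hold on $\mathcal E$, uniformly in these $x$.

If $\bar s_{k0}\ge M^{3/4}$, word $k$ is observed, and for all $u\ge0$,

$$|T_k(u)-\bar T_k(u)|\lesssim\sqrt M(1+u)\lesssim M^{-1/4}\{\bar T_k(u)+\lambda u\}.$$

At $u=u_k(\lambda)$ this gives $\bar T_k(u)/u=\lambda\{1+\tilde O(M^{-1/4})\}$. Lemma 3.1(b) then yields $u_k(\lambda)=\bar u_k(\lambda)\{1+\tilde O(M^{-1/4})\}$.

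For the other words, $s_{k0}\lesssim M^{3/4}$ and $s_{k0}\le\lambda u_k\le s_{k0}(1+Hu_k)$. Thus $\lambda u_k=s_{k0}\{1+\tilde O(M^{-1/4})\}$, and the same holds with bars. By Lemma 2.2, the sum of $s_{k0}$ over these words has variance $\lesssim A$. As $A\ge M$, this sum is within $M^{-1/4}A$ of its mean with probability tending to one.

Combining the two classes of words and using $A/\lambda\le|\bar{\boldsymbol f}(x)|$, we obtain

$$|\Psi(x)-\bar\Psi(x)|\lesssim M^{-1/4}\{x+\bar\Psi(x)\}\qquad(0<x\le x_1).$$

On $(0,x_1]\setminus W$, (15) gives $|\bar\Psi(x)|\gtrsim M^{-1/5}x$. So $\Psi/\bar\Psi\ge1/2$ there for large $M$. In particular $\Psi(x_1)\le-2\theta n_*$, and Lemma 3.2(a) gives $\Psi\le-\theta n_*$ on $[x_1,\infty)$.

On $W$ we have $\Psi'\le-\gamma/2$, and outside $W$ we have $|x-\hat\alpha|\le2|x-\alpha|$. Therefore, with probability tending to one, $\Psi(x)$ has the sign of $\hat\alpha-x$ for every $x>0$, and

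$$|\Psi(x)|\gtrsim\min(x,n_*)\min\{1,|\log(x/\hat\alpha)|\}.\tag{16}$$

Thus $\hat{\boldsymbol a}$ is the only stationary point. The remaining steps are deterministic on this event.

**Step 3: comparison with a scalar iteration.** The map $F$ preserves order, so we can use the classical method of upper and lower solutions. Put

$$z=|\boldsymbol f(x)|=x+\Psi(x),\qquad\varphi(x)=x(z/x)^{1/H^2}.$$

If $x\ge\hat\alpha$, then $\hat\alpha\le z\le\varphi(x)\le x$. By (5),

$$F(\boldsymbol f(x))=\frac{D(x)}{D(z)}\boldsymbol f(x)\le\Big(\frac zx\Big)^{1/H}\boldsymbol f(x)=\Big(\frac{\varphi(x)}x\Big)^H\boldsymbol f(x)\le\boldsymbol f(\varphi(x)).$$

If $x\le\hat\alpha$, all these inequalities are reversed. Suppose that, at some time $t_1$,

$$\boldsymbol f(x_-)\le\boldsymbol u^{(t_1)}\le\boldsymbol f(x_+),\qquad x_-\le\hat\alpha\le x_+.\tag{17}$$

Then $\boldsymbol f(\varphi^t(x_-))\le\boldsymbol u^{(t_1+t)}\le\boldsymbol f(\varphi^t(x_+))$ for all $t\ge0$.

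By (16), each application of $\varphi$ lowers $x$ by an amount $\gtrsim n_*$ while $x\ge6\kappa n_*$. Below that level it lowers $w=|\log(x/\hat\alpha)|$ by an amount $\gtrsim\min(1,w)$. Starting from $x$, the number of steps needed to reach $w\le\epsilon/H$ is therefore

$$\lesssim1+x/n_*+|\log(x/\hat\alpha)|+\log(1/\epsilon).\tag{18}$$

By (5), $w\le\epsilon/H$ implies $e^{-\epsilon}\hat{\boldsymbol a}\le\boldsymbol f(x)\le e^\epsilon\hat{\boldsymbol a}$.

**Step 4: reaching (17).** We have $s_{k0}\le T_k\le n_*s_{k0}$. Put $x_-=\min(\hat\alpha,\alpha^{(0)}n_*^{-H})$. By (5), $D(x_-)\ge n_*D(\alpha^{(0)})$, so $\boldsymbol f(x_-)\le\boldsymbol u^{(1)}$. By Step 3, this lower bound persists.

For the upper bound, note that $|F(\boldsymbol u)|\le N/D(|\boldsymbol u|)\le|\boldsymbol u|+n_*$. Put $t_0=\lceil H^2\rceil$ and $x_2=\alpha^{(0)}+t_0n_*$. For $t\le t_0$ we then have $u_k^{(t+1)}\le T_k(u_k^{(t)})/D(x_2)$. In particular $\boldsymbol u^{(1)}\le n_*\boldsymbol f(x_2)$.

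For such $t$ and $w\ge0$, Lemma 3.1(a) shows that $\boldsymbol u^{(t)}\le e^w\boldsymbol f(x_2)$ implies $\boldsymbol u^{(t+1)}\le e^{(1-1/H)w}\boldsymbol f(x_2)$. Since $(1-1/H)^{t_0}\log n_*\le He^{-H}\le1/H$, we get

$$\boldsymbol u^{(t_0+1)}\le e^{1/H}\boldsymbol f(x_2)\le\boldsymbol f(ex_2).$$

So (17) holds with $t_1=t_0+1$ and $x_+=\max(\hat\alpha,ex_2)$. Substituting $x_\pm$ in (18) proves (b).

**Step 5: global maximality.** Let $\ell(\boldsymbol u)>-\infty$. The minorization of [9, 17] is

$$\ell(\boldsymbol w)-\ell(\boldsymbol u)\ge\sum_{k:\,s_{k0}>0}T_k(u_k)\log\frac{w_k}{u_k}-D(|\boldsymbol u|)(|\boldsymbol w|-|\boldsymbol u|).$$

It follows from convexity of $z\mapsto\log(e^z+j)$ and concavity of the logarithm. The right side vanishes at $\boldsymbol w=\boldsymbol u$ and has the unique maximizer $F(\boldsymbol u)$. For $\boldsymbol u\ne\hat{\boldsymbol a}$, part (b) therefore gives

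$$\ell(\boldsymbol u)<\ell(F(\boldsymbol u))\le\lim_t\ell(F^t(\boldsymbol u))=\ell(\hat{\boldsymbol a}).\qquad\square$$

### A.3 Proof of Theorem 3.2

Consistency follows from (14). Integrate (12) from $\alpha$ to $\hat\alpha$, and use (11) and (14). For every nonrandom $\boldsymbol c\in[-1,1]^K$,

$$\boldsymbol c^\top(\hat{\boldsymbol a}-\boldsymbol a)=\sum_kc_k\Big(\frac{\xi_k}{v_k}+b_k\Big)+(\hat\alpha-\alpha)S_0\sum_k\frac{c_ka_k}{v_k}+\tilde O_P(R).$$

Taking $\boldsymbol c=\mathbf 1$ gives $\gamma(\hat\alpha-\alpha)=\sum_k(\xi_k/v_k+b_k)+\tilde O_P(R)$. Substituting back,

$$\boldsymbol c^\top(\hat{\boldsymbol a}-\boldsymbol a)=\sum_k\frac{\tilde c_k\xi_k}{v_k}+\beta_c+\tilde O_P(R)=\tilde O_P(\alpha/\sqrt M).\tag{19}$$

The sum equals $\boldsymbol c^\top I^{-1}\nabla\ell(\boldsymbol a)$, so it has mean zero and variance $\sigma_c^2$. Call it $\sigma_cZ_M$. We have $|\tilde c_k|\le1/\gamma$. Lemma A.1 and $\sum_kp_kc_k^2\ge1/\kappa$ give

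$$\Lambda^{-C}\frac\alpha M\le\sigma_c^2\le\Lambda^C\frac\alpha M,\qquad|\beta_c|\le\Lambda^C\frac\alpha M.\tag{20}$$

Write $\sigma_cZ_M=\sum_iX_i$, with independent centered terms

$$X_i=\sum_k\frac{\tilde c_k}{v_k}\{\tau(a_k,Y_{ik})-a_kh(\alpha,n_i)\}.$$

Let $\omega=\sqrt{1+\alpha\Lambda}\,\max_k|\tilde c_k/v_k|\lesssim\sqrt\alpha/M$. Apply Lemma 2.1 with $z_k=\pm\tilde c_k/(v_k\omega)$, and use $e^z-1-z\le z^2$ for $|z|\le1$. This gives $Ee^{\pm X_i/\omega}\le e$. Hence

$$\sum_iE|X_i|^3/\sigma_c^3\lesssim M^{-1/2},$$

and Lyapunov's theorem proves (8).

By (20), $|\beta_c|/\sigma_c\le\Lambda^C\sqrt{\alpha/M}$ and

$$R/\sigma_c\lesssim M^{-1/2}+\sqrt\alpha/M.\tag{21}$$

This proves (a) and the sufficiency in (c).

Now consider any subsequence on which $\alpha/M$ is bounded away from zero. Lemma A.1 gives $\beta\ge\Lambda^{-C}\alpha/M$ for large $M$, so $R/\beta\lesssim\alpha^{-1/2}+M^{-1/2}$. Therefore

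$$\frac{\hat\alpha-\alpha}\sigma=Z_M+\frac\beta\sigma\{1+o_P(1)\},\qquad\frac\beta\sigma\ge\Lambda^{-C}\sqrt{\frac\alpha M}.$$

If $\alpha\ge M^{1+\delta}$, the shift tends to infinity, which proves (b). For a proportional design the shift stays bounded away from zero, which proves the necessity in (c). $\square$

### A.4 Proof of Theorem 3.3

By (5), (14) and Lemma A.3, the following hold for all $k$ and $i$ with probability tending to one. First, $|\hat a_k-a_k|\lesssim(1+a_k)/\sqrt M$. Second, each of the ratios

$$h(\hat\alpha,n_i)/h(\alpha,n_i),\qquad S(\hat\alpha)/S_0,\qquad\hat v_k/v_k$$

is $1+\tilde O(M^{-1/2})$. For the last ratio we use the bounds on $\eta_k$ and $T_k''$.

Applying (19) with $c_k=\alpha S_0/v_k$ gives $\hat V/V=1+\tilde O_P(M^{-1/2})$. Since $\gamma\gtrsim1$, the same holds for $\hat\gamma/\gamma$ and $\hat\sigma/\sigma$.

For $y\le n_*$, differentiation gives

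$$\tau\lesssim1+u,\qquad\tau'\lesssim1,\qquad|\tau''|\lesssim(1+u)^{-1},\qquad|\tau'''|\lesssim(1+u)^{-2}.$$

Also $S_0/v_k\le1/\alpha\lesssim1$. Write $Q_k=Q_k(a_k,\alpha,v_k)$ as a sum over documents. Its $i$th term vanishes if $Y_{ik}=0$ and is $\tilde O((1+a_k)/M^2)$ otherwise. Replacing $(a_k,\alpha,v_k)$ by the estimates changes that term by $\tilde O((1+a_k)M^{-5/2})\mathbf 1\{Y_{ik}>0\}$.

Since $(1+a_k)\bar s_{k0}\lesssim Ma_k$, we obtain

$$\sum_k|Q_k(\hat a_k,\hat\alpha,\hat v_k)-Q_k|=\tilde O_P(\alpha M^{-3/2})$$

and

$$\sum_k\operatorname{Var}Q_k\lesssim\sum_k\frac{(1+a_k)a_k}{M^3}\lesssim\frac{\alpha^2}{M^3}.$$

Lemma 2.2 gives $\sum_k(Q_k-b_k)=\tilde O_P(\alpha M^{-3/2})$. Together with $|\beta|\lesssim\alpha/M$, this shows that $\hat\beta-\beta=\tilde O_P(R)$. By (19),

$$\hat\alpha-\hat\beta-\alpha=\sigma Z_M+\tilde O_P(R).$$

By (21), the remainder is $o_P(\sigma)$ when $\alpha\le M^{2-\delta}$. $\square$
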